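# Minimax Optimal Active Algorithms for Offline Reinforcement Learning under Value Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Active offline reinforcement learning (RL) supplements a fixed dataset with transitions chosen by the learner. We determine what these transitions are worth when the only structural assumption is that the optimal value function, $V^*$ or $Q^*$, lies in the reproducing kernel Hilbert space of a squared-exponential kernel on $[0,1]^d$. Rewards and transitions may be arbitrary. Let $H=(1-\gamma)^{-1}$ and fix $d$. We give an active algorithm that estimates the optimal value function uniformly to accuracy $\epsilon$ from $\tilde O(H^3/\epsilon^2)$ transitions, the same dependence on $H$ and $\epsilon$ as in a tabular problem. The best offline design needs $\tilde\Theta(H^{3+d/2}/\epsilon^2)$ transitions. More generally, $N$ offline and $M$ active transitions suffice, up to logarithmic factors, exactly when $M+NH^{-d/2}\gtrsim H^3/\epsilon^2$. For uniformly $\epsilon$-optimal policies under a realizable $Q^*$, the same statement holds with $H^5$ in place of $H^3$. The algorithm is a cutting-plane method that queries the critical points of Gaussian process samples. Its analysis combines a maximum principle for the Bellman operator with a Kac–Rice comparison inequality.

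## 1. Introduction

An offline dataset is collected before the learner knows which parts of the environment matter. Active offline RL lets the learner add a limited number of transitions at places of its choice (Dukkipati et al., 2025). Roy, Kushwaha and Dukkipati (2026) proposed to study this setting with a Gaussian process (GP) model of the optimal value function. Their central assumption is that $V^*$ has bounded norm in a reproducing kernel Hilbert space (RKHS). They argue that active sampling then gives the rate $1/\epsilon^2$, with a better dependence on the horizon than offline learning.

Such a realizability assumption is difficult to use, because the learner never observes $V^*$. It observes Bellman backups of its own estimate, which are biased and need not belong to the RKHS. The argument of Roy et al. treats these backups as unbiased observations of $V^*$, so it leaves this difficulty unresolved. For general linear features, realizability is known to allow exponential sample complexity, even with a simulator (Weisz et al., 2021a; 2022). The following question is therefore open.

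*If only the optimal value function is known to be smooth, how many active transitions are needed, and how many offline transitions does each of them replace?*

We answer both parts for the squared-exponential kernel. The table gives minimax sample complexities for fixed $d$, up to logarithmic factors. Here $A$ is the number of discrete actions, and $d$ is the dimension of the domain of the realizable function.

| Realizable function and goal | Active | Best offline design |
|---|---|---|
| $V^*$, uniform estimation | $AH^3/\epsilon^2$ | $AH^{3+d/2}/\epsilon^2$ |
| $Q^*$ with continuous actions, uniform estimation | $H^3/\epsilon^2$ | $H^{3+d/2}/\epsilon^2$ |
| $Q^*$ with continuous actions, $\epsilon$-optimal policy | $H^5/\epsilon^2$ | $H^{5+d/2}/\epsilon^2$ |

**Contributions.**

**(1)** We introduce a sampling rule that queries the critical points of GP samples. It attains the active rates above without Bellman completeness, continuity of the transitions, or coverage.

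**(2)** The guarantee applies to smooth linear classes whose members have few critical points. For polynomial features on a domain of fixed dimension, its cost is polynomial in the number of features, linear in $A$, and optimal in $H$ and $\epsilon$ up to logarithms.

**(3)** We give an offline estimator and matching lower bounds for every combination of budgets. One active transition is worth $H^{d/2}$ offline transitions, up to logarithms.

**(4)** We show that sampling at the maximum GP posterior variance is subject to the offline lower bound.

## 2. Related Work

With a generative model, estimating optimal values in a tabular problem takes $\tilde\Theta(H^3/\epsilon^2)$ samples per state-action pair (Azar et al., 2013). Kernel extensions usually place the *transitions* in an RKHS, so that every Bellman backup is smooth. Under that assumption, Yeh et al. (2023) obtain an $\epsilon$-optimal policy for the squared-exponential kernel from $\tilde O(H^7/\epsilon^2)$ samples. Kayal et al. (2025) study reward-free learning, and Hu and Simchi-Levi (2026) determine the regret exponent for Sobolev transitions. These results do not apply under realizability alone.

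Under linear realizability of $V^*$ with $n$ features, TensorPlan uses $\mathrm{poly}((nH/\epsilon)^A)$ queries (Weisz et al., 2021b). Exponential lower bounds hold for $V^*$ and $Q^*$ once there are polynomially many actions (Weisz et al., 2022). Polynomial bounds are known when both functions are realizable (Du et al., 2021), or when a small set of anchor states nearly contains all features in its convex hull (Zanette et al., 2019; Shariff and Szepesvári, 2020). We use a different kind of structure: the features are smooth functions of a low-dimensional variable.

The closest work on the value of adaptivity is Zanette (2021). He hides the informative transitions in a small spherical cap, proves an exponential lower bound for batch learning, and solves the resulting instances adaptively. Our lower bound adapts his cap construction and adds the sharp statistical cost. Our main contribution is the upper bound, which removes the cost of finding the cap for every MDP in the realizable class.

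Several tools are classical. Imposing Bellman inequalities at sampled states comes from approximate linear programming (Schweitzer and Seidmann, 1985; de Farias and Van Roy, 2004). We use the shallow-cut ellipsoid method (Grötschel et al., 1988) and the Kac–Rice formula (Azaïs and Wschebor, 2009). Perturbing a function so that its maximizers fill a large set is the idea of Jensen's lemma in viscosity theory (Crandall et al., 1992). Our variance argument is a pointwise form of the total-variance identity of Sobel (1982), as used by Azar et al. (2013).

## 3. Active Query Selection with GP Samples

### 3.1 Preliminaries

Consider a Borel Markov decision process (MDP) with discount $\gamma\in(0,1)$, and put $H=(1-\gamma)^{-1}$. The states are the points of $[0,1]^{d_S}$, with $d_S\ge1$, together with two absorbing terminal states $\bot_0,\bot_1$. The terminal states pay $0$ and $1$ per step, so their values are $0$ and $H$. An MDP need not use them.

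An action is a pair $(u,a)\in[0,1]^{d_U}\times[A]$. Write $x=(s,u)\in X=[0,1]^d$, where $d=d_S+d_U$. A query at $(x,a)$ returns an independent draw of the reward and next state $(r,s')$. The function to be learned is
$$F^*(x)=\max_{a\in[A]}Q^*(s,u,a).$$
Thus $F^*=V^*$ when $d_U=0$, and $F^*=Q^*$ when $A=1$.

For a bounded function $g$ on $X$, put $\bar g(s)=\sup_u g(s,u)$, $\bar g(\bot_0)=0$ and $\bar g(\bot_1)=H$. Then $V^*=\bar F^*$, and $F^*$ is the unique bounded fixed point of
$$Tg(x)=\max_a\mathbb E\,[\,r+\gamma\bar g(s')\mid x,a\,].$$
Given $m$ samples at $(x,a)$ for every $a$, define $\hat Tg(x)$ by replacing each expectation with its sample mean. The map $g\mapsto\hat Tg(x)$ is convex, and
$$\hat Tg(x)-\hat Tg'(x)\le\gamma\max\{0,\ \sup_X(g-g')\}.\tag{1}$$

### 3.2 GP Modeling of Value Functions

Let $W$ be an $n$-dimensional space of $C^2$ functions on $X$ that contains the affine functions. The learner maintains a center $\mu\in W$ and a basis $h_1,\dots,h_n$ of $W$. For $w\in\mathbb R^n$, set
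$$h_w=\sum_iw_ih_i,\qquad g_w=\mu+h_w,\qquad\mathcal E=\{g_w:|w|\le1\}.$$
The ellipsoid $\mathcal E$ serves as a confidence set. It also defines the centered GP $h_\xi$, where $\xi\sim\mathcal N(0,I_n)$. This process has standard deviation $\sigma(x)=(\sum_ih_i(x)^2)^{1/2}$, and every $g\in\mathcal E$ satisfies $|g-\mu|\le\sigma$. We update the process by cutting $\mathcal E$; it is not a Bayesian posterior.

Every $x\in X$ lies in the relative interior of exactly one face of the cube. Let $\mathrm{Crit}(g)$ be the set of points $x$ at which the restriction of $g$ to that face has zero gradient and nonsingular Hessian. The vertices always belong to $\mathrm{Crit}(g)$.

### 3.3 Proposed Algorithm

Suppose that a candidate $g$ satisfies $Tg\le g$ at a point where $F^*-g$ is maximal. Contraction then forces $F^*\le g$ everywhere. A test at a single point can therefore certify a global upper bound.

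This point is unknown, and hitting it for one fixed $g$ would require precision of order $H^{-1/2}$. However, it is enough to hit the maximizer of $F^*-g$ for *some* $g$ near the center of $\mathcal E$. We show that the critical points of $h_\xi$ do so with a probability that does not depend on $H$. If a Bellman inequality fails at a tested point, it gives a cut of $\mathcal E$. If none fails, the global upper bound gives a cut.

**Algorithm 1: Critical-point sampling**

*Input:* the space $W$, accuracy $\epsilon$, and integers $R,L,m$ specified in Appendix C. Put $\theta=1/(4n)$.

*Initialize* $\mathcal E$ as the minimum-volume ellipsoid containing $\{g\in W:\|g\|_\infty\le2H\}$.

*Repeat at most $R$ times:*

1. Choose $\hat x\in\arg\max_X\sigma$. If $\sigma(\hat x)\le\epsilon/2$, stop.
2. Draw $\xi_1,\dots,\xi_L\sim\mathcal N(0,I_n)$ independently. Put $\mathcal X=\bigcup_l\mathrm{Crit}(h_{\xi_l})$.
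3. Collect $m$ fresh transitions at each $(x,a)\in\mathcal X\times[A]$.
4. If $\hat Tg_{w^\circ}(x)>g_{w^\circ}(x)$ for some $x\in\mathcal X$ and $w^\circ\in\{\pm\theta e_1,\dots,\pm\theta e_n\}$, let $v$ be a subgradient of $w\mapsto\hat Tg_w(x)-g_w(x)$ at $w^\circ$. Otherwise let $v=(h_1(\hat x),\dots,h_n(\hat x))$.
5. If $v=0$, stop. Otherwise replace $\mathcal E$ by the ellipsoid of Lemma B.3 that contains $\{g_w:|w|\le1,\ \langle v,w\rangle\le|v|/(2n)\}$.

*Output:* $\hat F=\mu$.

## 4. Sample Complexity

### 4.1 Setting

A learner has $N$ offline transitions and may make at most $M$ adaptive queries anywhere in $X\times[A]$. The locations $x_1,\dots,x_N$ of the offline transitions may have any joint law that does not depend on the MDP. We call this law, together with the choice of discrete actions, an *offline design*. Remark C.1 treats logged trajectories.

An estimate is *$\epsilon$-accurate* if $\|\hat F-F^*\|_\infty\le\epsilon$. A stationary, possibly randomized policy $\pi$ is *$\epsilon$-optimal* if $\|V^*-V^\pi\|_\infty\le\epsilon$. This implies $J(\pi^*)-J(\pi)\le\epsilon$ for the expected return $J$ under every initial distribution.

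### 4.2 Assumptions

**Assumption A1.** Rewards lie in $[0,1]$.

**Assumption A2 (kernel realizability).** For some unknown constant $c_*$, the function $F^*-c_*$ has norm at most $B$ in the RKHS of a known kernel $k$. The bound $B\ge1$ is known.

Unless stated otherwise, $k(x,y)=\exp(-|x-y|^2/(2\ell^2))$. We deduce the kernel upper bound from the following finite-dimensional condition.

**Assumption A3 (approximate linear realizability).** Every $g\in W$ satisfies $|\mathrm{Crit}(g)|\le\beta$. There is an unknown function $f$ with $f,f^2\in W$ and $\|f-F^*\|_\infty\le\epsilon/(896\,nH)$.

Given a feature map, one obtains $f^2\in W$ by including the products of pairs of features.

### 4.3 Main Results

Constants $c,C,H_0$ depend only on $d$ and the kernel. The notation $\tilde O$ hides powers of $\log(2ABH/(\epsilon\delta))$ whose exponents depend on $d$.

**Theorem 4.1 (Active sample complexity).** Let $\epsilon,\delta\in(0,1)$, and assume A1 and A3. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-accurate estimate. It uses at most $Cn^2\Lambda$ rounds and
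$$M\le C\,n^{2d+4}\beta^2\Lambda^3\,\frac{AH^3}{\epsilon^2}$$
transitions, where $\Lambda=\log(2n\beta AH/(\epsilon\delta))$.

For the space of polynomials of a given total degree, one may take $\beta\le d!\,n$. The factor $n^{2d+4}\beta^2$ is then at most $Cn^{2d+6}$.

**Corollary 4.2 (Kernel classes).** Assume A1 and A2.

(a) For the squared-exponential kernel, $\tilde O(AH^3/\epsilon^2)$ active transitions give an $\epsilon$-accurate estimate with probability at least $1-\delta$. If $A=1$, then $\tilde O(H^5/\epsilon^2)$ give an $\epsilon$-optimal policy.

(b) For a Matérn kernel of smoothness $\nu>d$, an $\epsilon$-accurate estimate is obtained from
$$\tilde O\Big(\frac{AH^3}{\epsilon^2}\Big(\frac{BH}{\epsilon}\Big)^{d(2d+6)/(\nu-d)}\Big)$$
active transitions.

The remaining statements concern the squared-exponential kernel.

**Theorem 4.3 (Offline sample complexity).** Under A1 and A2, there is an offline design of size $\tilde O(AH^{3+d/2}/\epsilon^2)$ that yields an $\epsilon$-accurate estimate with probability at least $1-\delta$. If $A=1$, a design of size $\tilde O(H^{5+d/2}/\epsilon^2)$ yields an $\epsilon$-optimal policy.

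**Theorem 4.4 (Lower bounds).** Let $H\ge H_0$, $B\ge H+\ell$ and $\epsilon\le c$. Consider a learner with budgets $(N,M)$ and any offline design. Suppose that it succeeds with probability at least $3/4$ on every MDP satisfying A1 and A2.

(a) If its task is to return an $\epsilon$-accurate estimate, then
$$M+\frac N{H^{d/2}}\ge c\,\frac{AH^3}{\epsilon^2}.$$

(b) If $A=1$, $d_U\ge1$, and its task is to return an $\epsilon$-optimal policy, then
$$M+\frac N{H^{d/2}}\ge c\,\frac{H^5}{\epsilon^2}.$$

(c) If $M=0$, part (b) holds even when the policy is evaluated only from the known initial state $s_0=0$.

**Corollary 4.5 (Comparison with purely offline RL).** In the range of Theorem 4.4, the conditions in (a) and (b) are also sufficient up to logarithmic factors, for a suitable offline design.

Indeed, one of the two terms on the left is at least half of their sum, and Corollary 4.2 or Theorem 4.3 applies. Part (c) shows that active sampling also gains at least $H^{d/2}$, up to logarithms, for the criterion $J(\pi^*)-J(\pi)\le\epsilon$.

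These results bear on the proposal of Roy et al. (2026). In the instances for part (a) with $d_U=0$, the function $V^*$ itself has RKHS norm at most $H$. The transitions are $O(1)$-Lipschitz in total variation on the cube. Hence, once terminal states are allowed, no method achieves uniform value accuracy from $\tilde O(H^2/\epsilon^2)$ samples under their smoothness assumptions.

Moreover, the posterior variance of GP regression with a fixed kernel depends only on the sampled locations. Starting from an offline design and repeatedly sampling at maximum variance therefore produces another offline design. That rule needs $\Omega(AH^{3+d/2}/\epsilon^2)$ transitions in total.

## 5. Concluding Remarks

When the optimal value function lies in a squared-exponential RKHS, active sampling removes the dimension from the exponent of the horizon, and no offline design can do so. The gain comes from choosing where to test Bellman inequalities on the basis of the observed transitions.

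The results treat $d$ as fixed. The logarithmic factor in Corollary 4.2(a) has exponent $O(d^2)$, so the advantage is asymptotic in $H$. The algorithm needs queries at arbitrary points of the cube, and we make no claim about its running time. Two questions remain open: the exact active horizon exponent for Matérn kernels, and whether active learners can improve on $H^5$ for a policy evaluated from one known initial distribution.

# Appendix

## A. Notation

We write $|w|$ for the Euclidean norm and $\|g\|$ for the supremum norm on $X$. Let $0<\eta\le1/8$, and suppose that
$$f,f^2\in W,\qquad\|f-F^*\|\le\frac{\eta}{16H}.\tag{2}$$
Define the *barriers* $f_j\in W$ and the set $\mathcal K\subset W$ by
$$f_j=f+j\eta\Big(2-\frac{f^2}{H^2}\Big)\quad(j=-1,1,2),\qquad\mathcal K=\Big\{g\in W:\|g-f_1\|\le\frac\eta{8H}\Big\}\cup\{f_2\}.$$
They appear only in the analysis. Note that $f_{-1}=3f_1-2f_2$.

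## B. Key Lemmas

The proofs of these lemmas are in Appendix D.

**Lemma B.1 (Empirical barriers).** Assume A1 and (2).

(i) We have $\|f_1-F^*\|\le3\eta$ and $\|f_1-f_{-1}\|\le5\eta$. Every $g\in\mathcal K$ satisfies $\|g\|\le2H$ and $g\le f_{-1}+7\eta$.

(ii) Fix $x\in X$ and $m\ge8H^3\eta^{-2}\log(2A/\delta')$. With probability at least $1-\delta'$,
$$\hat Tf_{-1}(x)\ge f_{-1}(x)\qquad\text{and}\qquad\hat Tg(x)\le g(x)\ \text{ for all }g\in\mathcal K.$$

*Role.* The quadratic term in the barriers absorbs the sampling noise. This gives $H^3$ without any estimate of the variance.

**Lemma B.2 (Critical points under a shift).** Let $h_1,\dots,h_n$ be any basis of $W$, let $b\in\mathbb R^n$, and let $\xi\sim\mathcal N(0,I_n)$. Almost surely, every maximizer of $h_{b+\xi}$ on $X$ belongs to $\mathrm{Crit}(h_{b+\xi})$. For every Borel set $Z\subset X$,
$$\mathbb E\,|\mathrm{Crit}(h_{b+\xi})\cap Z|\le C_d(1+|b|)^d\;\mathbb E\,|\mathrm{Crit}(h_\xi)\cap Z|,$$
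where $C_d\ge1$ depends only on $d$.

*Role.* The learner can ignore an unknown shift at a polynomial cost, however thin the ellipsoid has become.

**Lemma B.3 (Shallow cut; Grötschel et al., 1988).** Let $n\ge2$ and $|e|=1$. Consider the ellipsoid with center $-e/(2n+2)$, semi-axis $(n+\frac12)/(n+1)$ along $e$, and semi-axes $\sqrt{(n^2-\frac14)/(n^2-1)}$ orthogonal to $e$. It contains $\{|w|\le1,\ \langle e,w\rangle\le1/(2n)\}$. Its volume is at most $\exp(-1/(8n+8))$ times that of the unit ball.

*Role.* This bounds the number of rounds.

**Lemma B.4 (Polynomials).** Let $W$ consist of the polynomials of total degree at most $2q$, where $q\ge1$, so that $n=\binom{2q+d}d$.

(i) Every $g\in W$ satisfies $|\mathrm{Crit}(g)|\le(2q+1)^d\le d!\,n$.

(ii) Let $\Gamma=\{0,1/K,\dots,1\}^d$ with $K=\lceil4q^2\sqrt{dH}\rceil$. Every $g\in W$ satisfies $\max_Xg\le\max_\Gamma g+\|g\|/(2H)$.

(iii) Under A2, some polynomial of degree at most $q$ is within $CBe^{-q}$ of $F^*$ for the squared-exponential kernel, and within $CBq^{-\nu}$ for the Matérn kernel.

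*Role.* This transfers the finite-dimensional results to kernels.

For the lower bounds, fix $H\ge16$, a point $z=(s^*,u^*)\in[\frac14,\frac12]^d$, an action $a^*\in[A]$, and $0<\Delta\le\frac12$. Put
$$\varphi=k(\cdot,z),\qquad\varphi_0=\min\{\varphi,\,1-8/H\},\qquad\mathrm{Cap}_z=\{\varphi>\varphi_0\}.$$
Call a continuous function $F_0$ on $X$ *admissible* if
$$\frac H4(\varphi+\varphi_0)\le F_0\le\frac H2+1,\qquad\bar F_0(s^*)=F_0(z)=\frac H2.$$
For $t\in\{0,\Delta\}$, define an MDP $\mathcal M_t$ with zero rewards on the cube. From $(x,a)$ it moves to $s^*$ with probability $\varphi_0(x)/\gamma$, to $\bot_1$ with probability
$$p_t(x,a)=\frac{F_0(x)-\frac H2\varphi_0(x)+t\,\mathbf 1\{a=a^*\}(\varphi-\varphi_0)(x)}{\gamma H},$$
and otherwise to $\bot_0$.

**Lemma B.5 (Hard pairs).** If $F_0$ is admissible, then $\mathcal M_t$ is a valid MDP, and its function $F^*$ equals $F_t:=F_0+t\varphi$. The Kullback–Leibler divergence between the responses of $\mathcal M_0$ and $\mathcal M_\Delta$ at $(x,a)$ is at most
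$$128\,\Delta^2H^{-3}\,\mathbf 1\{x\in\mathrm{Cap}_z,\ a=a^*\}.$$

*Role.* The two value functions differ everywhere, but only queries in a ball of radius $O(H^{-1/2})$ distinguish the MDPs.

## C. Proofs of the Main Theorems

### C.1 Proof of Theorem 4.1

Put $\eta=\epsilon/(56n)$, so that A3 gives (2). Run the algorithm with
$$R=\Big\lfloor8n(n+1)\log\frac{16\sqrt nH^2}{\eta}\Big\rfloor+1,\qquad L=\Big\lceil2C_d(41n^2)^d\beta\log\frac{2R}\delta\Big\rceil,$$
$$m=\Big\lceil\frac{8H^3}{\eta^2}\log\frac{4ARL\beta}{\delta}\Big\rceil.$$
It makes at most $RL\beta Am$ queries, which is within the stated bound.

We show that the invariant $\mathcal K\subset\mathcal E$ holds throughout with high probability. It holds initially by Lemma B.1(i). Condition on the history before a round in which it holds and $\sigma(\hat x)>\epsilon/2$.

**Step 1: The queries meet the contact set.** Define
$$Z=\{x\in X:\ x\text{ maximizes }f_{-1}-g_w\text{ over }X\text{ for some }w\text{ with }\|w\|_1\le\theta\}.$$
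This set is compact, and it is determined by the history and the MDP. Since $f_1,f_2\in\mathcal E$ and $f_{-1}=3f_1-2f_2$, we have $f_{-1}=g_{w^*}$ for some $|w^*|\le5$.

Put $b=2nw^*/\theta$, so that $|b|\le40n^2$. For $\xi\sim\mathcal N(0,I_n)$ and $w=-\theta\xi/(2n)$,
$$f_{-1}-g_w=\frac\theta{2n}\,h_{b+\xi}.$$
By Markov's inequality, $\|\xi\|_1\le2n$ with probability at least $1/2$. On that event $\|w\|_1\le\theta$, so every maximizer of $h_{b+\xi}$ lies in $Z$. Lemma B.2 now gives
$$\frac12\le\mathbb E|\mathrm{Crit}(h_{b+\xi})\cap Z|\le C_d(41n^2)^d\,\beta\;\mathbb P\big(\mathrm{Crit}(h_\xi)\cap Z\ne\emptyset\big).$$
By the choice of $L$, the set $\mathcal X$ misses $Z$ with probability at most $\delta/(2R)$.

Given $\mathcal X$, apply Lemma B.1(ii) with $\delta'=\delta/(2RL\beta)$ at each of its at most $L\beta$ points. With probability at least $1-\delta/R$, the set $\mathcal X$ meets $Z$ and the barrier inequalities hold on all of $\mathcal X$. Assume this event in Steps 2 and 3.

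**Step 2: A violated inequality gives a valid cut.** Suppose that the convex function $G(w)=\hat Tg_w(x)-g_w(x)$ is positive at a probe $w^\circ$, and let $v$ be the chosen subgradient. For $g_w\in\mathcal K$,
$$0\ge G(w)\ge G(w^\circ)+\langle v,w-w^\circ\rangle>\langle v,w-w^\circ\rangle.$$
Hence $v\ne0$ and $\langle v,w\rangle\le\theta|v|\le|v|/(2n)$. The cut retains $\mathcal K$.

**Step 3: The absence of violations gives a valid cut.** Suppose that no probe violates an inequality. Choose $x\in\mathcal X\cap Z$, and choose $w'$ with $\|w'\|_1\le\theta$ such that $x$ maximizes $D=f_{-1}-g_{w'}$.

The vector $w'$ is a convex combination of the probes, so $\hat Tg_{w'}(x)\le g_{w'}(x)$. By (1),
$$\max_XD=D(x)\le\hat Tf_{-1}(x)-\hat Tg_{w'}(x)\le\gamma\max\{0,\max_XD\}.$$
Since $\gamma<1$, it follows that $D\le0$ on $X$.

Now let $g_w\in\mathcal K$. In this case $|v|=\sigma(\hat x)>\epsilon/2$, so $7\eta=\epsilon/(8n)\le\theta|v|$. Lemma B.1(i) gives
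$$\langle v,w\rangle=g_w(\hat x)-\mu(\hat x)\le f_{-1}(\hat x)+7\eta-\mu(\hat x)\le h_{w'}(\hat x)+7\eta\le2\theta|v|=\frac{|v|}{2n}.$$
Again the cut retains $\mathcal K$.

**Step 4: Termination.** By a union bound, with probability at least $1-\delta$ the event of Step 1 holds in every round. Then the invariant always holds and $v$ never vanishes.

Let $\mathcal B$ be the unit ball of $(W,\|\cdot\|)$. By John's theorem for symmetric convex bodies, the initial ellipsoid lies in $2H\sqrt n\,\mathcal B$. Every later ellipsoid contains a translate of $(\eta/8H)\mathcal B$. The volume can therefore decrease by a factor of at most $(16\sqrt nH^2/\eta)^n$.

By Lemma B.3, fewer than $R$ cuts occur. So the algorithm stops with $\max_X\sigma\le\epsilon/2$. Since $f_1\in\mathcal E$,
$$\|\mu-F^*\|\le\epsilon/2+3\eta\le\epsilon.\qquad\blacksquare$$

### C.2 Proof of Corollary 4.2

Take $W$ as in Lemma B.4, so that $n\le Cq^d$ and $\beta\le d!\,n$. By part (iii) of that lemma, A3 holds for the squared-exponential kernel with $q=\lceil C\log(2BH/\epsilon)\rceil$. For the Matérn kernel it holds with $q=\lceil C(BH/\epsilon)^{1/(\nu-d)}\rceil$. Theorem 4.1 gives the bounds for estimation.

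If $A=1$, estimate $Q^*$ to accuracy $\epsilon/(2H)$ and let $\pi$ be a measurable greedy policy. Then $V^*(s)-Q^*(s,\pi(s))\le\epsilon/H$ at every state. Summing these gaps along a discounted trajectory gives $V^*-V^\pi\le\epsilon$. $\blacksquare$

### C.3 Proof of Theorem 4.3

Put $\eta=\epsilon/18$ and $q=\lceil C\log(2BH/\epsilon)\rceil$. Take $W$ and $\Gamma$ from Lemma B.4, so that (2) holds. The design samples every pair in $\Gamma\times[A]$ exactly $m=\lceil8H^3\eta^{-2}\log(2A|\Gamma|/\delta)\rceil$ times. Since $|\Gamma|\le Cq^{2d}H^{d/2}$, it has the stated size.

The estimator finds $g^-,g^+\in W$ such that
$$\hat Tg^-\ge g^-\ \text{ and }\ \hat Tg^+\le g^+\ \text{ on }\Gamma,\qquad\|g^+-g^-\|\le5\eta,$$
and returns $g^+$. By Lemma B.1, the pair $(f_{-1},f_1)$ is feasible with probability at least $1-\delta$. Assume that it is.

Let $D$ be either $f_{-1}-g^+$ or $g^--f_1$. By (1), $D\le\gamma\max\{0,\max_XD\}$ on $\Gamma$. Lemma B.4(ii) then gives
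$$\max_XD\le\gamma\max\{0,\max_XD\}+\frac{\|D\|}{2H},$$
so $\max_XD\le\|D\|/2$.

Put $E=\|g^+-f_1\|$. For both choices of $D$ we have $\|D\|\le E+5\eta$. Hence both $f_1-g^+$ and $g^+-f_1$ are at most $5\eta+(E+5\eta)/2$. This gives $E\le15\eta$, and so $\|g^+-F^*\|\le18\eta=\epsilon$. The policy bound follows as in Section C.2. $\blacksquare$

### C.4 Proof of Theorem 4.4

**Step 1: A testing bound.** Fix $\Delta$ and an admissible $F_0$ for each $z$. Suppose that, for every $z$ and $a^*$, the learner's outputs under $\mathcal M_0$ and $\mathcal M_\Delta$ have laws at total variation distance at least $1/2$. Pinsker's inequality, the chain rule for divergence and Lemma B.5 give
$$\frac12\le\frac{128\Delta^2}{H^3}\,\mathbb E_{\mathcal M_0}\#\{\text{queries in }\mathrm{Cap}_z\times\{a^*\}\}.$$
The MDP $\mathcal M_0$ does not depend on $a^*$. Summing over $a^*$ yields
$$\frac A2\le\frac{128\Delta^2}{H^3}\Big(M+\sum_{i=1}^N\mathbb P(x_i\in\mathrm{Cap}_z)\Big).$$
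This holds even if the discrete actions of the offline transitions are chosen adaptively.

Every $x\in\mathrm{Cap}_z$ satisfies $|x-z|^2\le32\ell^2/H$, and the law of $x_i$ does not depend on $z$. Averaging over uniform $z\in[\frac14,\frac12]^d$ gives
$$M+NH^{-d/2}\ge c\,AH^3/\Delta^2.\tag{3}$$

**Step 2: Part (a).** Take $F_0=H\varphi/2$, which is admissible, and $\Delta=3\epsilon$. Then $F_t=(H/2+t)k(\cdot,z)$ has RKHS norm at most $H$. Since $\|F_\Delta-F_0\|=3\epsilon$, no output is $\epsilon$-accurate for both MDPs. Success with probability $3/4$ therefore forces total variation distance at least $1/2$, and (3) applies.

**Step 3: Part (b).** Let $s_1$ and $z_1$ denote the first coordinates of $s$ and $z$. Take
$$F_0(s,u)=\frac H2-\Delta(s_1-z_1)\varphi(s,u).$$
This function is admissible, because $|F_0-H/2|\le1$, $\frac H4(\varphi+\varphi_0)\le\frac H2-2$, and $F_0(s^*,\cdot)=H/2$. The function $(s_1-z_1)\varphi=\ell^2\partial_{z_1}k(\cdot,z)$ has RKHS norm $\ell$. Hence $F_t-H/2$ has norm at most $1+\ell\le B$.

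Choose a state $s^\circ$ with $s_1^\circ\in[\frac34,1]$ that is queried with probability zero under both $\mathcal M_0$ and $\mathcal M_\Delta$. Only countably many states are queried with positive probability, so such a state exists. Put $\tau=s_1^\circ-z_1\in[\frac14,\frac34]$. The action gaps $\mathrm{gap}_t(u)=\bar F_t(s^\circ)-F_t(s^\circ,u)$ are
$$\mathrm{gap}_0(u)=\Delta\tau\big(\varphi(s^\circ,u)-\min\varphi(s^\circ,\cdot)\big),$$
$$\mathrm{gap}_\Delta(u)=\Delta(1-\tau)\big(\max\varphi(s^\circ,\cdot)-\varphi(s^\circ,u)\big).$$
Comparing the actions $u^*$ and $u^*+e_1/2$ bounds the oscillation of $\varphi(s^\circ,\cdot)$ from below. It follows that, for every $u$,
$$\mathrm{gap}_0(u)+\mathrm{gap}_\Delta(u)\ge c_0\Delta,\qquad c_0=\tfrac14e^{-d/(2\ell^2)}\big(1-e^{-1/(8\ell^2)}\big).$$

Modify $\mathcal M_t$ at $s^\circ$ so that every action $u$ returns to $s^\circ$ and pays $\bar F_t(s^\circ)/H-\mathrm{gap}_t(u)$. This reward lies in $[0,1]$, because $|\bar F_t(s^\circ)/H-\frac12|\le\frac1{32}$ and $0\le\mathrm{gap}_t\le\frac38$. The function $F_t$ still solves the Bellman equation, so the modified MDP satisfies A1 and A2. The law of the learner's output is unchanged.

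In the modified MDP, a policy $\pi$ loses exactly $H\,\mathbb E_{u\sim\pi(s^\circ)}\mathrm{gap}_t(u)$ at $s^\circ$. Its losses for the two values of $t$ sum to at least $c_0H\Delta$. With $\Delta=3\epsilon/(c_0H)$, no policy is $\epsilon$-optimal for both. Then (3) gives part (b).

**Step 4: Part (c).** Keep the construction of Step 3, with $s^\circ$ a state that the offline design almost surely avoids. We also modify the transitions at $s_0=0$.

Write $\bar F_t(s^\circ)=\bar F_0(s^\circ)+t\omega$ for $t\in\{0,\Delta\}$. Here $\omega\in[0,1]$, because $0\le F_\Delta-F_0\le\Delta$. Put
$$c_1=\min\big\{e^{-d/(2\ell^2)},\ \tfrac12(1-e^{-1/(32\ell^2)})\big\},$$
so that $c_1\le\varphi(x)\le1-2c_1$ at every $x=(s_0,u)$. From such an $x$, move to $s^\circ$ with probability $c_1/\gamma$, to $s^*$ with probability $(\varphi(x)-c_1\omega)/\gamma$, to $\bot_1$ with probability
$$\frac{F_0(x)-c_1\bar F_0(s^\circ)-(\varphi(x)-c_1\omega)H/2}{\gamma H},$$
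and otherwise to $\bot_0$.

Each terminal state has probability $\frac12(1-\varphi(x)-c_1+c_1\omega)+O(1/H)$, which is positive for $H\ge H_0$. The Bellman backup of $F_t$ at $x$ equals $F_0(x)+t\varphi(x)$, so $F_t$ remains the fixed point.

The new transitions do not depend on $t$ and contribute no divergence. Thus the derivation of (3) remains valid with $M=0$. The loss of a policy at $s_0$ is at least $c_1$ times its loss at $s^\circ$. Taking $\Delta=3\epsilon/(c_0c_1H)$ proves part (c). $\blacksquare$

**Remark C.1 (Logged trajectories).** Let $A=1$, and suppose that the $N$ offline transitions come from a fixed stationary behavior policy $\pi_b$, with episodes started independently from a fixed distribution. Then parts (a) and (b) hold with $H^{d_U/2}$ in place of $H^{d/2}$. In $\mathcal M_0$, every transition from a nonterminal state either starts an episode or is taken at $s^*$. The first kind is handled as in Step 1. The second falls in $\mathrm{Cap}_z$ with probability at most $\pi_b(\{u:|u-u^*|^2\le32\ell^2/H\}\mid s^*)$, whose average over $u^*$ is at most $CH^{-d_U/2}$.

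## D. Full Proofs of the Lemmas

### D.1 Proof of Lemma B.1

Put $\lambda=\eta/H^2$, and define
$$\psi_j(v)=v+j\lambda(2H^2-v^2),\qquad G_j=\psi_j\circ F^*\qquad(j=-1,1,2).$$
On $[0,H]$ we have $\frac12\le\psi_j'\le2$. With $\alpha=\eta/(16H)$, condition (2) gives
$$\|f_j-G_j\|\le\alpha+2\lambda\alpha(2H+\alpha)\le2\alpha=\frac\eta{8H}.\tag{4}$$
Every $g\in\mathcal K$ is therefore within $\eta/(4H)$ of $G_1$ or $G_2$. Part (i) follows, since $0\le F^*\le H$ and $\eta\le\lambda(2H^2-F^{*2})\le2\eta$.

For part (ii), consider one transition $(r,s')$ from $(x,a)$. Put
$$v=V^*(s'),\qquad y=r+\gamma v,\qquad Q=Q^*(x,a),\qquad Y=y-Q.$$
Then $v,y,Q\in[0,H]$, $\mathbb EY=0$ and $|Y|\le H$. Since $y=\gamma v+(1-\gamma)rH$, convexity gives $y^2\le\gamma v^2+H$. Hence
$$r+\gamma\psi_j(v)=\psi_j(y)-j\lambda S,\qquad S:=2H-y^2+\gamma v^2\ge H.$$
Expand the quadratic $\psi_j$ around $Q$, and write $\hat{\mathbb E}$ for the mean over the $m$ samples. This gives
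$$\hat{\mathbb E}[r+\gamma\psi_j(v)]=\psi_j(Q)+\psi_j'(Q)\,\hat{\mathbb E}Y-j\lambda\big(\hat{\mathbb E}Y^2+\hat{\mathbb E}S\big).\tag{5}$$

For $|t|\le\frac12$ we have $e^{t-t^2}\le1+t$. Therefore $\mathbb E\exp(\pm\lambda Y/2-\lambda^2Y^2/4)\le1$. Apply Markov's inequality to the product over the samples, and take a union bound over signs and actions. With probability at least $1-\delta'$, for every $a$,
$$2|\hat{\mathbb E}Y|\le\lambda\hat{\mathbb E}Y^2+\frac{4\log(2A/\delta')}{\lambda m}\le\lambda\hat{\mathbb E}Y^2+\frac{\lambda H}2.$$
On this event, (5) is at most $\psi_j(Q)-\eta/(2H)$ for $j=1,2$. It is at least $\psi_{-1}(Q)+\eta/(2H)$ for $j=-1$.

Since $\psi_j$ is continuous and increasing, $\bar G_j(s')=\psi_j(v)$ at nonterminal states. At terminal states $\bar G_j(s')=v$, which is at most $\psi_j(v)$ for $j>0$ and at least $\psi_{-1}(v)$. Maximizing over $a$ therefore gives
$$\hat TG_j(x)\le G_j(x)-\frac\eta{2H}\quad(j=1,2),\qquad\hat TG_{-1}(x)\ge G_{-1}(x)+\frac\eta{2H}.$$
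By (1), changing $g$ uniformly by at most $\eta/(4H)$ changes $\hat Tg(x)-g(x)$ by at most $\eta/(2H)$. Together with (4), this proves part (ii). $\blacksquare$

### D.2 Proof of Lemma B.2

The vertices contribute equally to both expectations. It suffices to treat one open face $\Phi$ of dimension $j\ge1$, with free coordinates $y\in(0,1)^j$. All derivatives below are taken in these coordinates.

Choose a complement $W'$ in $W$ of the span of the $j$ coordinate functions. Each $h_w$ can be written uniquely as $\langle a,\cdot\rangle+g$ with $a\in\mathbb R^j$ and $g\in W'$. Its gradient vanishes at $y$ exactly when $a=-\nabla g(y)$, and its Hessian there is $\nabla^2g(y)$. Let $\rho_b(a,g)$ be the density of $h_{b+\xi}$ in these coordinates.

For fixed $g$, Sard's theorem shows that almost every $a$ is a regular value of the $C^1$ map $-\nabla g$. So almost surely all critical points of $h_{b+\xi}$ on $\Phi$ are nondegenerate. A maximizer over $X$ is a critical point on its own face, which proves the first claim.

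The area formula for $-\nabla g$ and Tonelli's theorem give
$$\mathbb E|\mathrm{Crit}(h_{b+\xi})\cap Z\cap\Phi|=\int_{Z\cap\Phi}I_b(y)\,dy,$$
where
$$I_b(y)=\int_{W'}|\det\nabla^2g(y)|\,\rho_b(-\nabla g(y),g)\,dg.$$

Fix $y$. Put $U=\{w\in\mathbb R^n:\nabla h_w(y)=0\}$ and $D(w)=\det\nabla^2h_w(y)$. The function $D$ is a polynomial of degree at most $d$. The map $g\mapsto g-\langle\nabla g(y),\cdot\rangle$ is a linear bijection from $W'$ onto $\{h_w:w\in U\}$, and it preserves Hessians. Therefore
$$I_b(y)=c(y)\int_U|D(w)|\,e^{-|w-b|^2/2}\,dw,$$
where $c(y)$ does not depend on $b$.

Let $b'$ be the orthogonal projection of $b$ onto $U$. Then $|w-b|\ge|w-b'|$ for $w\in U$. If $\zeta$ is a standard Gaussian vector on $U$, we obtain, with a common factor $c'(y)$,
$$I_b(y)\le c'(y)\,\mathbb E|D(\zeta+b')|,\qquad I_0(y)=c'(y)\,\mathbb E|D(\zeta)|.$$

It remains to compare these two expectations. Let $\zeta_1$ be a standard normal variable. On univariate polynomials $p$ of degree at most $d$, the norm $\mathbb E|p(\zeta_1)|$ is equivalent to the largest absolute coefficient. Hence $|p(t)|\le C(1+|t|)^d\,\mathbb E|p(\zeta_1)|$ for all $t$, and so
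$$\mathbb E|p(\zeta_1+t)|\le C_d(1+|t|)^d\,\mathbb E|p(\zeta_1)|.$$
If $b'\ne0$, condition on the component of $\zeta$ orthogonal to $b'$, and apply this inequality along $b'$ with $t=|b'|\le|b|$. The case $b'=0$ is immediate. Thus $I_b(y)\le C_d(1+|b|)^dI_0(y)$. Integrating over $Z\cap\Phi$ and summing over the faces completes the proof. $\blacksquare$

### D.3 Proof of Lemma B.3

Let $a_1<1<a_2$ be the two semi-axis lengths, and put $\tau=\langle e,w\rangle$. For $|w|\le1$, the quadratic form defining the ellipsoid is at most
$$\frac{(\tau+1/(2n+2))^2}{a_1^2}+\frac{1-\tau^2}{a_2^2}.$$
This expression is convex in $\tau$, and it equals $1$ at $\tau=-1$ and at $\tau=1/(2n)$. This proves the containment. The volume ratio is
$$a_1a_2^{n-1}\le\exp\Big(-\frac1{2(n+1)}+\frac3{8(n+1)}\Big)=\exp\Big(-\frac1{8(n+1)}\Big).\qquad\blacksquare$$

### D.4 Proof of Lemma B.4

(i) On a face of dimension $j$, the critical points solve $j$ polynomial equations of degree at most $2q-1$. By Bézout's theorem, at most $(2q-1)^j$ solutions are nondegenerate. Summing over faces gives
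$$\sum_{j=0}^d\binom dj2^{d-j}(2q-1)^j=(2q+1)^d\le d!\,n.$$

(ii) Markov's inequality for polynomials states that $\|p'\|\le2r^2\|p\|$ on $[0,1]$ when $p$ has degree at most $r$. Applying it twice gives $\|\partial_i^2g\|\le64q^4\|g\|$. The piecewise multilinear interpolant of $g$ on $\Gamma$ is at most $\max_\Gamma g$. Interpolating one coordinate at a time shows that its error is at most
$$\frac1{8K^2}\sum_{i=1}^d\|\partial_i^2g\|\le\frac{8dq^4}{K^2}\|g\|\le\frac{\|g\|}{2H}.$$

(iii) For the squared-exponential kernel, extend $F^*-c_*$ to $\mathbb R^d$ with the same RKHS norm. By the reproducing property, its $j$th derivative in any unit direction is at most
$$B\ell^{-j}\sqrt{(2j-1)!!}\le B\ell^{-j}\sqrt{2^jj!}$$
in absolute value. With $j=q+1$, the Taylor polynomial of degree $q$ at the center of the cube has error at most $B(\sqrt{d/2}/\ell)^j/\sqrt{j!}\le CBe^{-q}$.

For the Matérn kernel we use standard facts. Its RKHS on $X$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm. That space embeds continuously in the Hölder–Zygmund space of order $\nu$. Jackson's theorem then gives error at most $CBq^{-\nu}$. $\blacksquare$

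### D.5 Proof of Lemma B.5

Write $\kappa=\varphi-\varphi_0\in[0,8/H]$. Admissibility gives $\gamma p_t\ge\kappa/4\ge0$. The probability $p_t'$ of moving to $\bot_0$ satisfies
$$\gamma p_t'\ge1-\frac1H-\frac{\varphi_0}2-\frac{F_0}H-\frac{t\kappa}H\ge1-\frac1H-\Big(\frac12-\frac4H\Big)-\Big(\frac12+\frac1H\Big)-\frac1H=\frac1H.$$
So the MDP is valid.

Both $F_0(s^*,\cdot)$ and $\varphi(s^*,\cdot)$ are maximal at $u^*$. Hence $\bar F_t(s^*)=H/2+t$, and the backup of $F_t$ at $(x,a)$ is
$$\varphi_0\Big(\frac H2+t\Big)+\gamma Hp_t=F_0+t\varphi_0+t\kappa\,\mathbf 1\{a=a^*\}.$$
Its maximum over $a$ is $F_0+t\varphi$. Thus $F_t$ is the fixed point of $T$.

The two MDPs respond identically unless $a=a^*$ and $\kappa(x)>0$. In that case, a mass of $\Delta\kappa/(\gamma H)$ moves from $\bot_0$ to $\bot_1$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\Big(\frac{\Delta\kappa}{\gamma H}\Big)^2\Big(\frac{4\gamma}\kappa+\gamma H\Big)=\frac{\Delta^2(4\kappa+H\kappa^2)}{\gamma H^2}\le\frac{96\Delta^2}{\gamma H^3}\le\frac{128\Delta^2}{H^3}.\qquad\blacksquare$$
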